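# THE LARGE DEVIATION EFFICIENCY OF TRIMMED MEANS UNDER SYMMETRY

Claude

*Autonomous unpublished manuscript*

For i.i.d. observations from a symmetric distribution and fixed $0<\alpha<\frac12$, the large deviation exponent of the $\alpha$-trimmed mean is shown to be at least $c(\alpha)=1+\alpha\log_2\alpha+(1-\alpha)\log_2(1-\alpha)$ times that of the sample mean. Moreover, for every nonnegative convex loss the trimmed mean of $n$ observations is at least as accurate as the mean of $c(\alpha)n-O(\log n)$ observations, uniformly over symmetric distributions. No location and scale equivariant estimator which withstands the replacement of $[\alpha n]$ observations in every sample admits a larger constant in either statement. Over symmetric unimodal distributions the worst relative loss in the exponent of the trimmed mean is asymptotic to $\alpha\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$.

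*AMS subject classifications.* Primary 60F10; secondary 60E15, 62G30, 62G35.
*Key words and phrases.* Large deviations, trimmed means, Kullback-Leibler information, convex order, breakdown point.

**1. Introduction.** Let $X,X_1,X_2,\ldots$ be i.i.d. real random variables with law $F$. Unless the contrary is stated, $F$ is symmetric about zero. We write $\bar X_n$ for the sample mean, $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics, and

$$T_{n,k}=(n-2k)^{-1}\sum_{i=k+1}^{n-k}X_{i:n},\qquad 0\le k<n/2 .$$

A number $\alpha\in(0,\frac12)$ is fixed, and $\theta=1-2\alpha$. The $\alpha$-trimmed mean is $T_{n,[\alpha n]}$, where $[\,\cdot\,]$ is the integer part. The Kullback-Leibler number $K(G,F)$ equals $\int\log(dG/dF)\,dG$ if $G\ll F$ and is infinite otherwise. Finally,

$$\Lambda_F(t)=\log Ee^{tX},\qquad I_F(r)=\sup_{t\ge0}\{tr-\Lambda_F(t)\}.$$

By the theorem of Chernoff (1952), $n^{-1}\log\Pr\{\bar X_n\ge r\}\to-I_F(r)$. Its counterpart for trimmed means is contained in Theorem 6.3 of Groeneboom, Oosterhoff and Ruymgaart (1979):

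*For every law $F$ and every real $r$,*

$$\lim_{n\to\infty}n^{-1}\log\Pr\{T_{n,[\alpha n]}\ge r\}=-I_{\alpha,F}(r),\tag{1.1}$$

*where, with $G^{-1}$ denoting the quantile function of $G$,*

$$I_{\alpha,F}(r)=\inf\Big\{K(G,F):\int_\alpha^{1-\alpha}G^{-1}(u)\,du\ge\theta r\Big\}.\tag{1.2}$$

These authors derive both limits from one general theory. For continuous $F$ they also reduce (1.2) to a minimization over the two trimming points. They do not compare the two exponents. The quotient $I_{\alpha,F}(r)/I_F(r)$ is the limiting ratio of the sample sizes at which the mean and the trimmed mean have the same small probability of an error of size $r$ (cf. Bahadur (1971)). We ask how small this quotient can be.

For asymptotic variances the corresponding question was settled by Bickel (1965):

*Under the usual regularity conditions, the efficiency of the $\alpha$-trimmed mean relative to the mean has infimum $(1-2\alpha)^2$ over symmetric laws, and infimum $1/(1+4\alpha)$ over symmetric unimodal laws.*

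For large deviations a different constant appears. Put

$$h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad c=c(\alpha)=1-h(\alpha)/\log2 .$$

Thus $c$ is the capacity of the binary symmetric channel with error probability $\alpha$. It is smaller than $(1-2\alpha)^2$; for $\alpha=0.1$ the two numbers are $0.531$ and $0.64$. We shall prove the following (Theorems 3.1 and 3.2).

*For every symmetric $F$, every $n$ and every $r>0$,*

$$\Pr\{T_{n,[\alpha n]}\ge r\}\le\exp\{-c(\alpha)\,nI_F(r)\}.\tag{1.3}$$

*The minimum of $I_{\alpha,F}(r)/I_F(r)$, over symmetric $F$ and $r$ with $0<I_F(r)<\infty$, equals $c(\alpha)$.*

In fact the least value of $I_{\alpha,F}(r)$ is found for each prescribed value of $I_F(r)$. The result is then carried further in three directions.

(i) The comparison holds for risks as well as for exponents. If $m\le c(\alpha)n-C_\alpha\log n$, then $E\ell(T_{n,[\alpha n]})\le E\ell(\bar X_m)$ for all symmetric $F$ and all convex $\ell\ge0$ (Theorem 4.1).

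(ii) Among location and scale equivariant estimators which remain bounded when $[\alpha n]$ observations of any sample are replaced, none satisfies (1.3) or (i) with a larger constant than $c(\alpha)$ (Theorem 5.1).

(iii) Over symmetric unimodal laws the infimum of the quotient is $1-(1+o(1))\,\alpha\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$. So for small $\alpha$ Bickel's second bound also fails for large deviations (Theorem 6.1).

Statement (ii) contrasts with the theory of asymptotic variances. There the normal scores estimator has a positive breakdown point, and yet its efficiency relative to the mean is at least one (Chernoff and Savage (1958), Huber (1981)).

The closest earlier results are Bickel's theorem and its extension to other linear combinations of order statistics by Bickel and Lehmann (1975). Sievers (1978) and Kester and Kallenberg (1986) compare exponents of location estimators for a given error law. Jurečková (1979) compares the tails of $L$-estimators for fixed $n$ as $r\to\infty$. Oliveira, Orenstein and Rico (2025) prove finite-sample bounds for trimmed means without assuming symmetry. Their bounds are expressed through moments, and the sharp Gaussian constant is reached when a vanishing fraction of the sample is trimmed. We know of no earlier sharp distribution-free comparison with the mean for a fixed trimming fraction, either for errors of fixed size or for all convex losses.

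Section 2 contains four lemmas, from which the comparison of exponents is derived in Section 3. Sections 4, 5 and 6 treat (i), (ii) and (iii), respectively.

**2. Preliminaries.** We shall repeatedly use the entropy inequality

$$\int f\,dG\le K(G,F)+\log\int e^f\,dF,\tag{2.1}$$

which holds on any measurable space if $f$ is nonnegative or $G$-integrable. In particular $K(G,F)\ge I_F(r)$ if $G$ has a finite mean which is at least $r$. For a random variable $Z$ the symbols $\Lambda_Z$ and $I_Z$ refer to its law.

If $Z=\pm1$ with equal probabilities, then on $[0,1]$ the function $I_Z$ equals

$$\phi(x)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .$$

Note that $\phi(1)=\log2$ and $\phi(\theta)=\log 2-h(\alpha)=c\log2$. Write

$$\kappa(q)=(1-\alpha)\log\frac{1-\alpha}{q}+\alpha\log\frac{\alpha}{1-q},\qquad0<q<1 .$$

This function decreases on $(0,1-\alpha]$. Define

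$$\Psi_\alpha(s)=\begin{cases}\phi(\theta\phi^{-1}(s)),&0\le s\le\log2,\\[2pt] \kappa(e^{-s})=(1-\alpha)s-h(\alpha)-\alpha\log(1-e^{-s}),&s\ge\log2,\end{cases}\tag{2.2}$$

and $\Psi_\alpha(\infty)=\infty$. The two expressions agree at $s=\log 2$.

Let $f$ be a power series with nonnegative coefficients, at least two of which are positive. Then $y\to\log f(e^y)$ is strictly convex. Hence, wherever the series converges,

$$f(ux)/f(x)\ \text{ is strictly decreasing in }x>0,\qquad\text{for each }0<u<1.\tag{2.3}$$

LEMMA 2.1. *The function $\Psi_\alpha$ is continuous and increasing. On $(0,\log2]$ the quotient $\Psi_\alpha(s)/s$ decreases strictly from the limit $\theta^2$ to the value $c$. For $\log 2<s<\infty$ it exceeds $c$.*

PROOF. The assertion about $(0,\log2]$ follows from (2.3) with $f=\phi$. In particular $c<\theta^2$. For $s>\log2$ we have $\Psi_\alpha'(s)=1-\alpha-\alpha/(e^s-1)>\theta>c$. □

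The next lemma applies a familiar fact to martingale differences: among laws with equal means, less dispersed laws are smaller in the convex order (see Shaked and Shanthikumar (2007), Chapter 3).

LEMMA 2.2. *Let $E|X|<\infty$. Suppose that $T=T(X_1,\ldots,X_n)$ has mean zero, and is nondecreasing and Lipschitz with constant $L$ in each argument. Then $E\ell(T)\le E\ell(L\sum_{i=1}^nX_i)$ for every convex $\ell:\mathbb R\to\mathbb R$.*

PROOF. By monotone approximation we may assume that $\ell$ is Lipschitz. Let $f$ be nondecreasing and Lipschitz with constant $L$, with $Ef(X)=0$. If $\ell'$ is the right derivative of $\ell$, then for each real $z$

$$\ell(z+LX)\ge\ell(z+f(X))+\ell'(z+f(X))\,(LX-f(X)).$$

Both factors in the last term are nondecreasing functions of $X$, and the second has mean zero. Their product therefore has nonnegative expectation, and $E\ell(z+f(X))\le E\ell(z+LX)$.

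Let $M_j=E(T\mid X_1,\ldots,X_j)$. Given $X_1,\ldots,X_{j-1}$, the difference $M_j-M_{j-1}$ has the form $f(X_j)$ with such an $f$. Conditioning on all $X_i$ with $i\ne j$ gives

$$E\ell\Big(M_j+L\sum_{i=j+1}^nX_i\Big)\le E\ell\Big(M_{j-1}+L\sum_{i=j}^nX_i\Big).$$

Combine these inequalities for $j=n,\ldots,1$. □

If $k\le\alpha n$ and $E|X|<\infty$, the lemma applies to $T_{n,k}$ with $L=(\theta n)^{-1}$, since $ET_{n,k}=0$ by symmetry. Thus

$$E\ell(T_{n,k})\le E\ell(\bar X_n/\theta)\qquad\text{for convex }\ell.\tag{2.4}$$

To exploit (2.4) we must know how much $I_F$ can decrease when its argument is multiplied by $\theta$.

LEMMA 2.3. *Let $Z$ be uniformly distributed either on $\{-1,1\}$ or on $[-1,1]$. Let $F$ be the law of $YZ$, where $Y\ge0$ is independent of $Z$. If $r>0$ and $0<x\le1$, then*

$$I_F(r)\ge I_Z(x)\quad\Longrightarrow\quad I_F(\theta r)\ge I_Z(\theta x).$$

PROOF. The case $F(\{0\})=1$ is trivial and is excluded. The function $I_Z$ is continuous and strictly increasing on $[0,1)$. Approximating $x$ from below, we may therefore assume that $x<1$ and $I_F(r)>I_Z(x)$. Choose $t>0$ with

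$$tr-\Lambda_F(t)>I_Z(x),\tag{2.5}$$

and define $y>0$ by $\Lambda_Z(y)=\Lambda_F(t)$.

Put $\chi(v)=Ee^{vZ}$ for $v\ge0$, so that $E\chi(tY)=\chi(y)$. Let $0<u\le1$. The function $z\to\chi(u\chi^{-1}(z))$ has derivative $u\chi'(uv)/\chi'(v)$ at $z=\chi(v)$. It is therefore concave, by (2.3) applied to $\chi'$. Jensen's inequality yields

$$\Lambda_F(ut)\le\Lambda_Z(uy),\qquad0<u\le1.\tag{2.6}$$

Let $\xi>0$ solve $\Lambda_Z'(\xi)=\theta x$, so that $I_Z(\theta x)=\theta x\xi-\Lambda_Z(\xi)$.

First suppose $\xi\le y$. By (2.5), $tr>\Lambda_Z(y)+I_Z(x)\ge xy$. Taking $u=\xi/y$ in (2.6) we find

$$I_F(\theta r)\ge ut\theta r-\Lambda_F(ut)\ge\theta x\xi-\Lambda_Z(\xi)=I_Z(\theta x).$$

Next suppose $\xi>y$. Then $\Lambda_F(t)\le\Lambda_Z(\xi)$, and (2.5) gives

$$\begin{aligned}I_F(\theta r)&\ge\theta\{tr-\Lambda_F(t)\}-(1-\theta)\Lambda_F(t)\\&\ge\theta\{x\xi-\Lambda_Z(\xi)\}-(1-\theta)\Lambda_Z(\xi)=I_Z(\theta x).\qquad\square\end{aligned}$$

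Every symmetric law has the required form with $Z=\pm1$. Lemmas 2.2 and 2.3 will suffice as long as $I_F(r)\le\log2$. Beyond this level we use a bound on the information which can be gained by discarding a fraction $\alpha$ of a law.

LEMMA 2.4. *Let $G$ and $G_1$ be laws such that $(1-\alpha)G_1\le G$ as measures. If $K(G_1,F)\ge s\ge\log2$, then $K(G,F)\ge\Psi_\alpha(s)$.*

PROOF. We may assume that $s$ and $K(G,F)$ are finite. Let $g=dG/dF$, and choose a version of $w=(1-\alpha)\,dG_1/dG$ with values in $[0,1]$. Since $\int w\,dG=1-\alpha$ and $G\ll F$, the number $q=\int w\,dF$ lies in $(0,1)$. Define laws $F_1$, $F_0$ and $G_0$ by

$$dF_1=\frac wq\,dF,\qquad dF_0=\frac{1-w}{1-q}\,dF,\qquad dG_0=\frac{1-w}{\alpha}\,dG .$$

Then $dG_1/dF_1=gq/(1-\alpha)$ and $dG_0/dF_0=g(1-q)/\alpha$. Hence

$$K(G,F)=\kappa(q)+(1-\alpha)K(G_1,F_1)+\alpha K(G_0,F_0).\tag{2.7}$$

If $q\le e^{-s}$, the right-hand side is at least $\kappa(e^{-s})=\Psi_\alpha(s)$.

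Now let $q>e^{-s}$. Because $w\le1$, we have $K(G_1,F_1)\ge K(G_1,F)+\log q\ge s+\log q$. Substitution in (2.7) gives

$$K(G,F)\ge(1-\alpha)s-h(\alpha)-\alpha\log(1-q)\ge\Psi_\alpha(s).\qquad\square$$

**3. Basic results.** We first bound the information needed to displace the expectation of a trimmed mean. Passing from such a bound to probabilities by conditioning is a device of Csiszár (1984) and Marton (1986). The law of $(X_1,\ldots,X_n)$ is denoted by $F^n$.

LEMMA 3.1. *Let $k\le\alpha n$, and let $\Lambda_F(t)<\infty$ for some $t>0$. Let $Q$ be a law on $\mathbb R^n$ with $K(Q,F^n)<\infty$, and suppose that $r=\int T_{n,k}\,dQ$ is positive. Then*

$$K(Q,F^n)\ge n\Psi_\alpha(I_F(r)).$$

PROOF. By (2.1) the coordinates are $Q$-integrable, so $r$ is well defined and finite. Put $s=I_F(r)$; we may assume $s>0$.

First let $s\le\log2$. By (2.4), $\log E\exp(t\theta nT_{n,k})\le n\Lambda_F(t)$. Hence (2.1) gives $K(Q,F^n)\ge n\{t\theta r-\Lambda_F(t)\}$ for all $t\ge0$. Lemma 2.3 with $Z=\pm1$ and $x=\phi^{-1}(s)$ now shows that

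$$K(Q,F^n)\ge nI_F(\theta r)\ge n\Psi_\alpha(s).$$

Next let $s>\log2$. For Borel sets $B$ put

$$G(B)=\frac1n\sum_{i=1}^nQ\{x_i\in B\},\qquad G_1(B)=\frac1{n-k}\sum_{i=k+1}^nQ\{x_{i:n}\in B\}.$$

Then $(1-\alpha)G_1\le G$. The trimmed mean does not exceed the average of the $n-k$ largest observations. So $G_1$ has mean at least $r$, and $K(G_1,F)\ge s$. The function $K$ is convex, and it is superadditive over marginals when the second argument is a product measure. Therefore $K(Q,F^n)\ge nK(G,F)$, and Lemma 2.4 completes the proof. □

THEOREM 3.1. *Let $F$ be symmetric and let $k\le\alpha n$. Then for all $r>0$*

$$\Pr\{T_{n,k}\ge r\}\le\exp\{-n\Psi_\alpha(I_F(r))\}\le\exp\{-cnI_F(r)\},\tag{3.1}$$

*and for all real $t$*

$$E\exp(cn\,tT_{n,k})\le(Ee^{tX})^{cn}.\tag{3.2}$$

PROOF. Both statements are trivial if $\Lambda_F$ is infinite on $(0,\infty)$, so assume that it is not.

If the event in (3.1) has probability $p>0$, let $Q$ be $F^n$ conditioned on it. Then $K(Q,F^n)=-\log p$ and $\int T_{n,k}\,dQ\ge r$. Since $I_F$ is nondecreasing, (3.1) follows from Lemmas 3.1 and 2.1.

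In (3.2) we may assume that $t>0$ and $\Lambda_F(t)<\infty$. For $b>0$ let $Q$ have $F^n$-density proportional to $\exp(cntT_{n,k})1\{T_{n,k}\le b\}$, and put $r=\int T_{n,k}\,dQ$. Then

$$\log E[\exp(cntT_{n,k});\,T_{n,k}\le b]=cntr-K(Q,F^n).$$

If $r>0$, Lemmas 3.1 and 2.1 bound this by $cn\{tr-I_F(r)\}\le cn\Lambda_F(t)$. If $r\le0$, it is at most $0\le cn\Lambda_F(t)$. Let $b\to\infty$. □

THEOREM 3.2. *For each $s\in(0,\infty)$,*

$$\min\{I_{\alpha,F}(r):F\text{ symmetric},\ r>0,\ I_F(r)=s\}=\Psi_\alpha(s).$$

*Consequently the minimum of $I_{\alpha,F}(r)/I_F(r)$, over symmetric $F$ and $r$ with $0<I_F(r)<\infty$, is $c(\alpha)$.*

PROOF. By (1.1) and (3.1), $I_{\alpha,F}(r)\ge\Psi_\alpha(I_F(r))$. To obtain equality, let $F_p$, for $0<p\le\frac12$, put mass $p$ at each of $\pm1$ and the remaining mass at $0$.

If $s\le\log2$, take $F=F_{1/2}$ and $r=\phi^{-1}(s)$. Then $T_{n,k}\ge r$ iff $\sum X_i\ge(n-2k)r$. The exponent of this binomial tail is $\phi(\theta r)=\Psi_\alpha(s)$.

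If $s\ge\log2$, take $p=e^{-s}$, $F=F_p$ and $r=1$. Then $I_F(1)=s$, and $T_{n,k}\ge1$ iff at least $n-k$ observations equal $1$. The exponent is $\kappa(p)=\Psi_\alpha(s)$.

The last assertion follows from Lemma 2.1. □

Thus Bickel's constant $\theta^2$ is the limit of the least efficiency as $I_F(r)\to0$, while the limit as $I_F(r)\to\infty$ is $1-\alpha$. The worst case lies in between, at $I_F(r)=\log2$.

REMARK 3.1. The constant $c$ cannot be improved by requiring a smooth density. Add to each observation from $F_{1/2}$ an independent symmetric variable with a smooth density on $[-\varepsilon,\varepsilon]$. Both estimators change by at most $\varepsilon$. For $r=1-\varepsilon$ the new law therefore satisfies $I_{\alpha,F}(r)\le\phi(\theta)$ and $I_F(r)\ge\phi(1-2\varepsilon)$. Now let $\varepsilon\to0$.

EXAMPLE 3.1. Symmetry cannot be omitted, even if each estimator is centred at its own limit. Let $\Pr\{X=1\}=\alpha=1-\Pr\{X=0\}$. The trimmed mean tends to $0$, and it equals $1$ with a probability of finite exponent $\kappa(\alpha)$. The sample mean never deviates by $1$ from its limit $\alpha$.

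**4. Convex loss functions.** If $cn$ is an integer, (3.2) says that the trimmed mean is at least as good as $\bar X_{cn}$ for exponential loss. We now show that the same holds for every convex loss, at the expense of $O(\log n)$ observations.

THEOREM 4.1. *For each $\alpha\in(0,\frac12)$ there is a constant $C_\alpha$ with the following property. If the integers $m,n\ge 1$ satisfy $m\le c(\alpha)n-C_\alpha\log n$, then*

$$E\ell(T_{n,[\alpha n]})\le E\ell(\bar X_m)\tag{4.1}$$

*for every symmetric $F$ and every convex function $\ell:\mathbb R\to[0,\infty)$.*

The proof requires lower bounds for the tails of $\bar X_m$ which are uniform in $F$. We obtain them in the class $\mathcal F$ of symmetric laws on $[-1,1]$ satisfying

$$F(\{1\})\ge\delta,\qquad\text{where }\delta=4^{-1/\alpha}.$$

A truncation argument then reduces the general case to $\mathcal F$. We use the following case of Theorem 1 of Feige (2006):

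*If $V_1,\ldots,V_N$ are i.i.d. and nonnegative with mean $\mu\in(0,\infty)$, then*

$$\Pr\{V_1+\cdots+V_N<(N+1)\mu\}\ge1/13.\tag{4.2}$$

LEMMA 4.1. *There is a constant $A$, depending only on $\alpha$, such that for all $F\in\mathcal F$, $0<x\le1$ and $m\ge40$,*

$$\log\Pr\{\bar X_m\ge x\}\ge-ms-A\big(1+\min\{(ms)^{1/2},\log m\}\big),\qquad s=I_F(x).$$

PROOF. For $x=1$ the probability is exactly $e^{-ms}$. Let $x<1$, and choose $t>0$ with $\Lambda_F'(t)=x$. Let $G$ have $F$-density $g(y)=\exp\{ty-\Lambda_F(t)\}$, and put $D=\log(1/\delta)$. On $[-1,1]$ we have $g\le g(1)\le e^D$. Hence $0<s=\int\log g\,dG\le D$.

Let $N=m-1$, let $Y_1,\ldots,Y_N$ be i.i.d. with law $G$, and put

$$W_i=t(Y_i-x)=\log g(Y_i)-s,\qquad S=\sum_{i=1}^NW_i,\qquad a=t(1-x).$$

Then $EW_i=0$ and $W_i\le a$. Require $X_m=1$, and change the law of the other observations from $F$ to $G$. This gives, for every $u\ge0$,

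$$\Pr\{\bar X_m\ge x\}\ge\delta\,E[e^{-Ns-S};\,S\ge-a]\ge\delta e^{-ms-u}\Pr\{-a\le S\le u\}.\tag{4.3}$$

By (4.2) with $V_i=a-W_i$,

$$\Pr\{S\ge-a\}\ge1/13.\tag{4.4}$$

We make two choices of $u$. For the first, note that

$$z^2\le(2+z_+)(z-1+e^{-z}),\qquad z\in\mathbb R,$$

where $z_+=\max(z,0)$. For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ it is equivalent to $\tanh(z/2)\le z/2$. With $z=\log g$ we obtain

$$EW_1^2\le\int g\log^2g\,dF\le(2+D)\int(g\log g-g+1)\,dF=(2+D)s .$$

Take $u=\{26(2+D)ms\}^{1/2}$. By Chebyshev's inequality and (4.4), the last probability in (4.3) is at least $1/26$. This proves the bound with $(ms)^{1/2}$.

For the second choice put $v=D+3\log m$. For all $y$,

$$\Pr\{W_1<-y\}=G\{g<e^{s-y}\}\le e^{D-y}.$$

Hence $\Pr\{W_1<-v\}\le m^{-3}$ and $E(W_1+v)_+\le v+m^{-3}$. Apply (4.2) to $V_i=(W_i+v)_+$. Since $S+Nv\le\sum V_i$, it follows that

$$\Pr\{S\le v+1\}\ge1/13.\tag{4.5}$$

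Let $(W_i')$ be an independent copy of $(W_i)$, and define

$$S_j=\sum_{i\le j}W_i'+\sum_{i>j}W_i,\qquad0\le j\le N.$$

Each $S_j$ has the law of $S$, and $S_0$ is independent of $S_N$. By (4.4) and (4.5), the event

$$\{S_0\le v+1,\quad S_N\ge-a,\quad\min_iW_i\ge-v\}$$

has probability at least $1/169-m^{-2}\ge1/200$. On this event $S_j-S_{j-1}\le a+v$ for all $j$. So the first $S_j$ which is at least $-a$ lies in $[-a,v+1]$. As there are $m$ values of $j$,

$$\Pr\{-a\le S\le v+1\}\ge(200m)^{-1}.$$

Taking $u=v+1$ in (4.3) proves the bound with $\log m$. □

LEMMA 4.2. *There are positive constants $C$, $\eta$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$, $k=[\alpha n]$ and $m=[cn-C\log n]$,*

$$E(T_{n,k}-r)_+\le(1-\eta)\,E(\bar X_m-r)_+\qquad\text{for all }F\in\mathcal F,\ r\ge0.\tag{4.6}$$

PROOF. Put $s_0=\frac12\log2$ and $C=(A+1)/s_0$. By Lemma 2.1 there is a $\gamma>0$ such that $\Psi_\alpha(s)\ge(c+\gamma)s$ for $s\le s_0$.

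Let $0<x\le1$ and $s=I_F(x)$. For large $n$, Theorem 3.1 and Lemma 4.1 give $\Pr\{T_{n,k}\ge x\}\le e^{-\Delta}\Pr\{\bar X_m\ge x\}$, where

$$\Delta=n\Psi_\alpha(s)-ms-A\big(1+\min\{(ms)^{1/2},\log m\}\big).$$

If $s\ge s_0$, then $\Delta\ge Cs_0\log n-A(1+\log n)=\log n-A$. If $s<s_0$, then $\Delta\ge\gamma ns-A(1+(ns)^{1/2})$. Moreover $s\ge x^2/2$, because $\Lambda_F(t)\le\log\cosh t\le t^2/2$. Hence there is a $z_0>0$, depending only on $\alpha$, such that for all large $n$

$$\Pr\{T_{n,k}\ge x\}\le\tfrac12\Pr\{\bar X_m\ge x\},\qquad x\ge z_0n^{-1/2},\quad F\in\mathcal F .$$

(For $x>1$ both sides vanish.) Integration over $x\ge r$ proves (4.6) for $r\ge z_0n^{-1/2}$, with any $\eta\le\frac12$.

It remains to consider $r=zn^{-1/2}$ with $0\le z\le z_0$. Let $\zeta$ be standard normal and let $\sigma^2=EX^2$, so that $2\delta\le\sigma^2\le1$. By (2.4) and the central limit theorem,

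$$\begin{aligned}n^{1/2}E(T_{n,k}-r)_+&\le E(\sigma\zeta/\theta-z)_++o(1),\\ n^{1/2}E(\bar X_m-r)_+&=E(\sigma\zeta/c^{1/2}-z)_++o(1).\end{aligned}$$

The remainders are uniform in $F\in\mathcal F$ and $z$. Indeed, the Berry-Esseen bound is uniform on $\mathcal F$, and the normalized sums have uniformly bounded second moments.

The function $E(\tau\zeta-z)_+$ is positive, jointly continuous and strictly increasing in $\tau>0$. Since $c^{1/2}<\theta$ and $(\sigma,z)$ ranges over a compact set, (4.6) follows for some $\eta\in(0,\frac12]$ and all large $n$. □

PROOF OF THEOREM 4.1. If $E|X|=\infty$, the symmetric variable $\bar X_m$ is not integrable. The right-hand side of (4.1) is then infinite unless $\ell$ is constant. So let $E|X|<\infty$.

By Jensen's inequality $E\ell(\bar X_m)$ is nonincreasing in $m$. It is therefore enough to take $k$ and $m$ as in Lemma 4.2, with $n$ larger than a constant depending on $\alpha$. Smaller values of $n$ are excluded by enlarging $C_\alpha$.

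For integrable variables with equal means, an inequality for all convex functions follows from the same inequality for the functions $(y-r)_+$, $r\in\mathbb R$ (Shaked and Shanthikumar (2007), Section 3.A). By symmetry only $r\ge0$ need be considered.

Let $b=\inf\{x\ge0:\Pr\{X>x\}\le\delta\}$ and $X_i'=\max\{-b,\min(X_i,b)\}$. Let $T'_{n,k}$ and $\bar X'_m$ be computed from the $X_i'$. Either $b=0$, or the law of $X_1'/b$ belongs to $\mathcal F$. In both cases

$$E(T_{n,k}'-r)_+\le(1-\eta)E(\bar X_m'-r)_+\le(1-\eta)E(\bar X_m-r)_+ .\tag{4.7}$$

The second inequality is Lemma 2.2, applied to $\bar X_m'$ with $L=1/m$. On the event $\{X_{n-k:n}\le b\}$ we have $T_{n,k}\le T_{n,k}'$, so (4.7) bounds the contribution of this event.

Now suppose $X_{n-k:n}>b$. Let $H$ be the set of indices of the $k$ largest observations, and $J$ that of the next $m$ largest. Then $X_i>b$ for $i\in H$. Since $m\le cn\le n-2k$, the average $\bar X_J$ of the observations indexed by $J$ is at least $T_{n,k}$. Hence

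$$(T_{n,k}-r)_+\,1\{X_{n-k:n}>b\}\le\sum_{H,J}(\bar X_J-r)_+\prod_{i\in H}1\{X_i>b\},$$

where the sum is over all pairs of disjoint index sets of sizes $k$ and $m$. There are at most $3^n$ pairs. By independence each term has expectation at most $\delta^kE(\bar X_m-r)_+$. Together with (4.7) this yields

$$E(T_{n,k}-r)_+\le(1-\eta+3^n\delta^k)\,E(\bar X_m-r)_+ .$$

Finally $3^n\delta^k\le\delta^{-1}(3/4)^n$, which is less than $\eta$ for large $n$. □

**5. Estimators with a given breakdown point.** A Borel function $U:\mathbb R^n\to\mathbb R$ will be called *equivariant* if

$$U(ax_1+b,\ldots,ax_n+b)=aU(x_1,\ldots,x_n)+b,\qquad a>0,\ b\in\mathbb R .$$

It will be called *$k$-resistant* if, for every $x\in\mathbb R^n$, it is bounded on the set of points which differ from $x$ in at most $k$ coordinates. In the terminology of Donoho and Huber (1983), its replacement breakdown point exceeds $k/n$ at every sample. The trimmed mean $T_{n,k}$ has both properties. We show that these properties alone force the loss found in Sections 3 and 4.

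THEOREM 5.1. *For each $n$ let $U_n$ be equivariant and $k$-resistant, where $k=[\alpha n]$.*

(a) *For every finite $s\ge\log2$ there is a symmetric $F$ with $I_F(1)=s$ and*

$$\liminf_{n\to\infty}n^{-1}\log\Pr\{U_n\ge1\}\ge-\Psi_\alpha(s).$$

*For $s=\log2$ the right-hand side is $-c(\alpha)I_F(1)$.*

(b) *If $E\ell(U_n)\le E\ell(\bar X_m)$ for all symmetric $F$ and all convex $\ell\ge0$, then*

$$2^m\sum_{j=0}^k\binom nj\le2^n .\tag{5.1}$$

PROOF. We begin with the well-known exact fit property (cf. Rousseeuw and Leroy (1987)). Let $x$ have at most $k$ nonzero coordinates. Resistance at the origin shows that $U_n(ax)=aU_n(x)$ is bounded in $a>0$, so $U_n(x)=0$. By translation, $U_n=b$ whenever at least $n-k$ observations equal $b$.

For (a) take the law $F_p$ from the proof of Theorem 3.2, with $p=e^{-s}$. The probability that at least $n-k$ observations equal $1$ has exponent $\kappa(p)=\Psi_\alpha(s)$.

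For (b) take $F=F_{1/2}$ and $\ell(y)=(m|y|-m+1)_+$. Then $E\ell(\bar X_m)=2^{1-m}$, whereas

$$E\ell(U_n)\ge\Pr\{|U_n|=1\}\ge2^{1-n}\sum_{j=0}^k\binom nj .\qquad\square$$

Inequality (5.1) is the sphere-packing bound for a binary code of length $n$ which carries $m$ bits and corrects $k$ errors. Since $\binom nk\ge e^{nh(k/n)}/(n+1)$, it implies $m\le cn+\log_2n+O(1)$. Combining this with Theorem 4.1 we obtain

COROLLARY 5.1. *Fix $\alpha\in(0,\frac12)$. Let $m_n$ be the largest $m$ for which some equivariant $[\alpha n]$-resistant estimator based on $n$ observations has risk at most that of $\bar X_m$, for all symmetric laws and all convex losses $\ell\ge0$. Then*

$$m_n=c(\alpha)n+O(\log n),\qquad n\to\infty,$$

*and the $\alpha$-trimmed mean attains $m_n$ up to $O(\log n)$.*

The coefficient of $\log n$ is not determined by our arguments.

REMARK 5.1. The trimmed mean is not the only estimator which attains the constant $c$ for exponents. Let $U_n$ be the median of $X_{k+1:n}$, $\bar X_n$ and $X_{n-k:n}$. If $U_n\ge r$, then $\bar X_n\ge r$ or $X_{k+1:n}\ge r$. For $r>0$ and $s=I_F(r)$ we have $\Pr\{X\ge r\}\le\min(\frac12,e^{-s})$. So the exponent of $U_n$ is at least $\min\{s,\Psi_\alpha(\max(s,\log2))\}\ge cs$. Unlike the trimmed mean, this estimator is inconsistent at the Cauchy law.

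**6. Unimodal distributions.** The extremal laws of Theorem 3.2 are not unimodal. Let $e(\alpha)$ be the infimum of $I_{\alpha,F}(r)/I_F(r)$ over symmetric unimodal $F$ and all $r$ with $0<I_F(r)<\infty$. Bickel's second bound suggests that $1-e(\alpha)$ should be about $4\alpha$ for small $\alpha$. Without unimodality the loss is $1-c(\alpha)\sim\alpha\log_2(1/\alpha)$. The true order lies strictly between these two.

THEOREM 6.1. *As $\alpha\to0$,*

$$1-e(\alpha)\sim\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)} .$$

*The same relation holds if the infimum is taken over $r$ alone, with $F$ uniform on $[-1,1]$.*

PROOF. Write $\lambda=\log(1/\alpha)$, so that $h(\alpha)\sim\alpha\lambda$. Let $Z$ be uniform on $[-1,1]$, so that $\Lambda_Z(t)=\log(t^{-1}\sinh t)$. For $t>0$ put

$$x(t)=\Lambda_Z'(t)=\coth t-t^{-1},\qquad s(t)=I_Z(x(t))=tx(t)-\Lambda_Z(t).$$

The function $s(t)$ increases continuously from $0$ to $\infty$. We have $tx(t)/s(t)\to2$ as $t\to0$, and $s(t)=\log(2t)-1+o(1)$ as $t\to\infty$. Hence $tx(t)/s(t)\le B(1+t)$ for an absolute constant $B$.

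We first bound the loss from above. Let $F$ be symmetric and unimodal, let $0<I_F(r)<\infty$, and define $t$ by $s(t)=I_F(r)$. By Khintchine's representation $F$ is the law of $YZ$, with $Y\ge0$ independent of $Z$. Relations (1.1) and (2.4) and Markov's inequality give $I_{\alpha,F}(r)\ge I_F(\theta r)$. So by Lemma 2.3

$$I_{\alpha,F}(r)\ge I_Z(\theta x(t))\ge\theta tx(t)-\Lambda_Z(t)=s(t)-2\alpha tx(t).$$

Put $\tau=\lambda/(\log\lambda)^2$. If $t\le\tau$, it follows that

$$1-I_{\alpha,F}(r)/I_F(r)\le2B\alpha(1+\tau)=o(\alpha\lambda/\log\lambda).$$

If $t>\tau$, then $s(t)>s(\tau)\sim\log\lambda$, and $s(\tau)>\log2$ for small $\alpha$. Theorem 3.2 and (2.2) then give

$$1-I_{\alpha,F}(r)/I_F(r)\le\alpha+h(\alpha)/s(\tau)\sim\alpha\lambda/\log\lambda .$$

Both bounds are independent of $F$ and $r$.

For the converse let $F$ be the law of $Z$. Put $t=2\lambda$ and $s^*=\log(2t)-1$. Let $G_0$ be uniform on $[-1,0]$, and let $G_1$ have Lebesgue density $te^{t(x-1)}/(1-e^{-t})$ on $[0,1]$. Since $e^{-t}=\alpha^2$, direct integration gives

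$$\int(1-x)\,dG_1(x)\le t^{-1},\qquad K(G_1,F)=s^*+O(\alpha).$$

Let $G=\alpha G_0+(1-\alpha)G_1$. Its two components are mutually singular, so

$$K(G,F)=\alpha\log2+(1-\alpha)K(G_1,F)-h(\alpha)\le s^*-h(\alpha)+O(\alpha).\tag{6.1}$$

Put $r=\theta^{-1}\int_\alpha^{1-\alpha}G^{-1}(u)\,du$. Then $0<r<1$, and

$$\theta(1-r)\le\int_\alpha^1(1-G^{-1}(u))\,du=(1-\alpha)\int(1-x)\,dG_1(x)\le t^{-1}.$$

Because $\Lambda_Z(t)\le t-\log(2t)$, we obtain

$$I_F(r)\ge\log(2t)-t(1-r)\ge s^*-O(\alpha).\tag{6.2}$$

By (1.2), $I_{\alpha,F}(r)\le K(G,F)$. Thus (6.1) and (6.2) imply

$$1-\frac{I_{\alpha,F}(r)}{I_F(r)}\ge(1+o(1))\frac{h(\alpha)}{s^*}\sim\frac{\alpha\lambda}{\log\lambda}.\qquad\square$$

The exact value of $e(\alpha)$ for fixed $\alpha$ remains open.
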